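\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\hat R_l}
\newcommand{\Gau}{\hat G_l}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-sided Rademacher Bounds for\\ Joint Input and Output Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix-valued kernel learning method of Sindhwani, Minh and Lozano fits a combination of $m$ scalar kernels together with an $n\times n$ output kernel $L$. Their Rademacher bound treats $L$ as known. We determine the complexity when $L$ is learned too, up to universal constants and for each individual dictionary and sample. Under any constraint on the eigenvalues of $L$, learning it adds one explicit term to the complexity for fixed $L$. For $l_p$ dictionaries this gives a closed formula whenever $m\le e^{n-1}$, and the optimal worst-case rate for all $p,m,n$ and sample sizes. For arbitrary families of input and output kernels, we show that the Gaussian complexity of learning both is equivalent to the sum of the largest complexities of learning either one with the other fixed. This extends Chevet's inequality from vectors to matrices of any rank.
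\end{abstract}

\section{Introduction}

Suppose that a function $f:\mathcal X\to\R^n$ is to be learned from $l$ examples with a separable kernel $k(x,z)L$, and that both the scalar kernel $k$ and the positive semi-definite matrix $L$ are chosen from the data. Sindhwani, Minh and Lozano~\cite{SML} do this with an $l_p$ combination of $m$ kernels satisfying $k_j(x,x)\le\kappa$, under the constraint $\tr L\le\tau$. Their main result~\cite[Theorem 3.1]{SML} bounds the empirical Rademacher complexity of the ball of radius $\lambda$ by
\begin{equation}\label{eq:old}
\lambda m^{1/q}\sqrt{\frac{\eta_0q\kappa\tau}{l}}\quad(q\in\mathbb N),
\qquad\qquad
\lambda\sqrt{\frac{\eta_0e\lceil2\ln m\rceil\kappa\tau}{l}}\quad(p=1,\ m>1),
\end{equation}
where $1/p+1/q=1$ and $\eta_0=23/22$. This result has two limitations.
\begin{itemize}
\item[$\circ$] Its hypothesis class has a single matrix $L$, fixed in advance. The algorithm searches the union of these classes over all admissible $L$. We will see that \eqref{eq:old} fails for this union, by a factor as large as order $\sqrt n$ for fixed $m$ and $p$.
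\item[$\circ$] It is an upper bound, and its dependence on $m$ is known to be tight only on specially built dictionaries. The later refinements in~\cite{KB,MPR} also do not determine the complexity of a given dictionary.
\end{itemize}
We address both points. Our contributions are the following.
\begin{itemize}
\item[$\circ$] For every $p\in[1,\infty]$ and every constraint on the eigenvalues of $L$, we bound the complexity of the joint class from above and below by three spectral quantities. The bounds match up to universal constants, for \emph{every} dictionary and sample, as soon as $\min\{q,\ln(em)\}\le n$. We also obtain the worst-case rate with no restriction on the parameters.
\item[$\circ$] For an arbitrary family of input kernels, finite or not, we identify the additive cost of learning $L$ under such a constraint, again up to universal constants.
\item[$\circ$] With no assumption on either family beyond boundedness, we prove that the Gaussian complexity of joint learning splits into an input part and an output part.
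\end{itemize}
All proofs are in the Supplementary Material (Section~\ref{sec:supp}).

\section{Vector-valued Classes \& Separable Kernels}

Fix a sample $x_1,\dots,x_l$, and let $F_f$ be the $l\times n$ matrix with rows $f(x_i)^T$. Let $\Sigma$ and $G$ be $l\times n$ matrices of independent Rademacher and standard Gaussian entries. The empirical Rademacher and Gaussian complexities of a class $\cH$ are
\[
\Rad(\cH)=\frac1l\,\E\sup_{f\in\cH}\ip{F_f}{\Sigma},\qquad
\Gau(\cH)=\frac1l\,\E\sup_{f\in\cH}\ip{F_f}{G},
\]
where $\ip AB=\tr(A^TB)$. The first is the quantity bounded in~\cite{SML}.

We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The eigenvalues of a positive semi-definite matrix $K$ are $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

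\medskip\noindent\textbf{Separable kernels}: Let $k$ be a scalar kernel with Gram matrix $K$, and let $\cH_{kL}$ be the vector-valued RKHS of $k(x,z)L$~\cite{MP05}. If $Z$ has rows $z_i^T$, the reproducing property gives $\ip{F_f}{Z}=\ip{f}{\sum_ik(\cdot,x_i)Lz_i}_{\cH_{kL}}$. Hence
\begin{equation}\label{eq:dual}
\sup\{\ip{F_f}{Z}:\|f\|_{\cH_{kL}}\le\lambda\}=\lambda\|K^{1/2}ZL^{1/2}\|_F .
\end{equation}

\noindent\textbf{Output kernel families}: Throughout, $\cL$ is a nonempty bounded set of positive semi-definite $n\times n$ matrices, and
\[
\tau=\sup_{L\in\cL}\tr L,\qquad \beta=\sup_{L\in\cL}\sigma_1(L).
\]
We call $\cL$ \emph{spectral} if $YLY^T\in\cL$ for all $L\in\cL$ and all orthogonal $Y$. Examples are the trace ball of~\cite{SML}, the Frobenius ball that corresponds to the penalty of~\cite{OKL}, and all other Schatten balls, with or without a rank constraint. Convexity is not required.

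\section{Learning over Input and Output Kernel Families}

We consider two ways of learning the input kernel. The first is the \textbf{$l_p$ dictionary} of~\cite{SML}. For kernels $k_1,\dots,k_m$ with Gram matrices $K_1,\dots,K_m$ and $1\le p\le\infty$, let
\[
\cH^p_\lambda(\cL)=\bigcup_{L\in\cL}\Big\{\sum_{j=1}^mf_j:\ \big\|(\|f_j\|_{\cH_{k_jL}})_{j=1}^m\big\|_p\le\lambda\Big\}.
\]
The second is an \textbf{arbitrary family} $\cK$ of scalar kernels whose Gram matrices form a nonempty bounded set, also denoted by $\cK$:
\[
\cH_\lambda(\cK,\cL)=\bigcup_{k\in\cK,\,L\in\cL}\{f:\|f\|_{\cH_{kL}}\le\lambda\}.
\]
We omit braces around singletons. By \eqref{eq:dual} and the duality of $l_p$ and $l_q$, both classes satisfy
\begin{equation}\label{eq:N}
\sup_f\ip{F_f}{Z}=\lambda\sup_{L\in\cL}N(ZL^{1/2}),
\end{equation}
where, respectively,
\[
N(Z)=\big\|(\|K_j^{1/2}Z\|_F)_{j=1}^m\big\|_q
\qquad\text{or}\qquad
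N(Z)=\sup_{K\in\cK}\|K^{1/2}Z\|_F .
\]
For $p\le2$ the first seminorm is a special case of the second. Indeed, by duality in $l_{q/2}$ it arises from the family of all $K_\eta=\sum_j\eta_jK_j$ with $\eta\ge0$ and $\|\eta\|_{p/(2-p)}\le1$.

The cost of learning $L$ will be expressed through
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{L\in\cL}\ \sup_{\|O\|_\op\le1}N(OL^{1/2})=\frac1\lambda\sup_f\|F_f\|_* ,
\end{equation}
where $O$ ranges over $l\times n$ matrices. For a kernel family, and hence for a dictionary with $p\le2$,
\begin{equation}\label{eq:Gamma2}
\Gamma^2=\sup_{K\in\cK,\,L\in\cL}\ \sum_{i=1}^{\min\{l,n\}}\sigma_i(K)\,\sigma_i(L).
\end{equation}
To see this, apply von Neumann's trace inequality to $\tr(KOLO^T)$ and use $\sigma_i(OLO^T)\le\sigma_i(L)$. Equality holds when $O$ maps the ordered eigenvectors of $L$ to those of $K$.

\subsection{Fixed Output Kernels}

We first record the estimate for fixed kernels that we need. It is a routine sharpening of the moment argument of~\cite{CMR,KB}, with the separation of trace and top eigenvalue introduced in~\cite{MPR}.

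\begin{prop}\label{prop:fixed}
Let $\cH^p_\lambda$ be the $l_p$ ball of radius $\lambda$ over $m$ fixed matrix-valued kernels, separable or not, with $nl\times nl$ Gram matrices $\vec K_j$. For every real $r$ with $1\le r\le q$,
\[
\frac{\lambda}{\sqrt2\,l}\Big\|\Big(\sqrt{\tr\vec K_j}\Big)_j\Big\|_q
\le\Rad(\cH^p_\lambda)\le
\frac\lambda l\Big\|\Big(\sqrt{\tr\vec K_j+(r-2)_+\,\sigma_1(\vec K_j)}\Big)_j\Big\|_r .
\]
\end{prop}

Since $\sigma_1(\vec K_j)\le\tr\vec K_j$, this implies all three parts of~\cite[Theorem 3.1]{SML}.

\subsection{Rademacher Complexity Results}

For a dictionary, put
\[
u_j=\sqrt{\tr K_j},\qquad v_j=\sqrt{\sigma_1(K_j)},\qquad q_m=\min\{q,\ln(em)\}.
\]
Our main result holds on every sample. Its constants do not depend on $p,m,n,l$, the kernels or $\cL$.

\begin{thm}\label{thm:main}
(A) Let $\cL$ be spectral and $1\le p\le\infty$. Define
\[
\Phi(r)=\frac\lambda l\Big(\sqrt\tau\,\|u\|_q+\sqrt{r\beta}\,\|v\|_q+\sqrt n\,\Gamma\Big).
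\]
Then
\[
\Phi(\min\{q,n\})\ \lesssim\ \Rad\big(\cH^p_\lambda(\cL)\big)\ \lesssim\ \Phi(q_m).
\]
In particular, if $q_m\le n$, then $\Rad(\cH^p_\lambda(\cL))\asymp\Phi(q_m)$ for every dictionary.

\smallskip\noindent
(B) Let $\cL$ be spectral, and let $\cH(\cL)$ denote either $\cH^p_\lambda(\cL)$ or $\cH_\lambda(\cK,\cL)$. Then
\[
\Rad\big(\cH(\cL)\big)\ \asymp\ \sup_{L\in\cL}\Rad\big(\cH(L)\big)+\frac{\lambda\sqrt n\,\Gamma}{l}.
\]

\noindent
(C) For arbitrary $\cK$ and $\cL$,
\[
\Rad\big(\cH_\lambda(\cK,\cL)\big)\ \lesssim\ \Gau\big(\cH_\lambda(\cK,\cL)\big)\ \asymp\
\sup_{L\in\cL}\Gau\big(\cH_\lambda(\cK,L)\big)+\sup_{k\in\cK}\Gau\big(\cH_\lambda(k,\cL)\big).
\]
If $\cL$ is spectral, the equivalence also holds with $\Rad$ in place of $\Gau$ in all three terms.
\end{thm}

In (B) and (C), the suprema on the right are outside the expectation. Any bound proved for a fixed output kernel therefore transfers to the joint problem, and loses only a constant factor if it was tight. The optimal replacement for \eqref{eq:old} follows from (A).

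\begin{cor}\label{cor:worst}
Let $\cL$ be spectral. For all $p,m,n,l$, the supremum over samples of $l$ distinct points and over dictionaries with $k_j(x,x)\le\kappa$ satisfies
\[
\sup\Rad\big(\cH^p_\lambda(\cL)\big)\ \asymp\ \lambda m^{1/q}\sqrt{\frac{\kappa\beta\,\big(n+\min\{q,\ln(em),l\}\big)}{l}} .
\]
\end{cor}

\noindent\textbf{Remarks}: The condition $q_m\le n$ in (A) cannot be dropped. For $p=1$, the proof of Corollary~\ref{cor:worst} gives two dictionaries with the same $u$, $v$ and $\Gamma$ whose complexities differ by a factor of order at least $\sqrt{\min\{\ln m,l\}/n}$. Part (B) remains an equivalence in that regime.

The upper bounds yield risk bounds in the usual way. Suppose the loss takes values in $[0,1]$ and is $\Lambda$-Lipschitz in the prediction for the Euclidean norm. By the vector contraction inequality~\cite{Maurer}, with probability $1-\delta$ every function in the joint class has risk at most its empirical risk plus $2\sqrt2\,\Lambda\Rad+3\sqrt{\ln(2/\delta)/(2l)}$.

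\section{Case Studies}

\textbf{The trace ball}: Let $\cL=\{L\succeq0:\tr L\le\tau\}$, as in~\cite{SML}. Then $\beta=\tau$, and for $p\le2$ we have $\Gamma^2=\tau\sup_\eta\sigma_1(K_\eta)$. For $p=1$ and $m\le e^{n-1}$, part (A) reads
\[
\Rad\big(\cH^1_\lambda(\cL)\big)\asymp\frac{\lambda\sqrt\tau}{l}\sqrt{\max_j\tr K_j+n\max_j\sigma_1(K_j)} .
\]
If $\tr K_j=\kappa l$ for all $j$ and all effective ranks $\tr K_j/\sigma_1(K_j)$ are at least $n$, the complexity is of order $\lambda\sqrt{\kappa\tau/l}$. Learning $L$ is then free, and the logarithm in \eqref{eq:old} disappears. If instead one kernel has bounded effective rank, the order is $\lambda\sqrt{\kappa\tau n/l}$. The condition $q_m\le n$ holds in the stock ($m=117$, $n=9$) and image ($m=10$, $n=102$) experiments of~\cite{SML}.

\medskip\noindent\textbf{Schatten balls}: Let $\cL$ consist of all $L\succeq0$ with Schatten $s$-norm at most $\rho$, and let $1/s+1/s'=1$. For $p=1$ and $m\le e^{n-1}$, part (A) and \eqref{eq:Gamma2} give
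\[
\Rad\big(\cH^1_\lambda(\cL)\big)\asymp\frac{\lambda\sqrt\rho}{l}
\sqrt{n^{1/s'}\max_j\tr K_j+n\max_j\big\|(\sigma_i(K_j))_{i\le n}\big\|_{s'}} .
\]
This cannot be recovered by enlarging $\cL$ to a trace ball or by replacing every $L$ with $\rho I$. For $s=2$, $l\ge n$ and the single Gram matrix $I+\mathbf 1\mathbf 1^T/\sqrt n$, each of these reductions loses a factor of order $n^{1/4}$.

\subsection{Application: Output Constraints That Are Not Spectral}

For a bounded set $\mathcal A$ of positive semi-definite matrices, let $\omega(\mathcal A)^2=\E\sup_{A\in\mathcal A}g^TAg$, with $g$ a standard Gaussian vector. This measures the complexity of a \emph{scalar} kernel learning problem. Part (C) reduces joint learning to two such problems.

\begin{cor}\label{cor:scalar}
For arbitrary $\cK$ and $\cL$,
\[
\Rad\big(\cH_\lambda(\cK,\cL)\big)\lesssim\frac\lambda l\Big(\omega(\cK)\sup_{L\in\cL}\sqrt{\tr L}+\omega(\cL)\sup_{K\in\cK}\sqrt{\tr K}\Big).
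\]
In particular, let $p\le2$, $k_j(x,x)\le\kappa$ and $\cL=\{L\succeq0:\sum_{a,b}|L_{ab}|\le\tau\}$. Then
\[
\Rad\big(\cH^p_\lambda(\cL)\big)\lesssim\lambda m^{1/q}\sqrt{\frac{\kappa\tau\,(q_m+\ln(en))}{l}} .
\]
\end{cor}

An entrywise sparsity constraint on $L$ thus replaces the term $n$ of the trace ball by $\ln(en)$.

\section{Related Work and Conclusion}

For fixed kernels, the dependence on $m$ in \eqref{eq:old} goes back to Cortes, Mohri and Rostamizadeh~\cite{CMR}; see also~\cite{MP12}. Kloft and Blanchard~\cite{KB} derived it from the Khintchine--Kahane inequality. For $p=1$, Maurer, Pontil and Romera-Paredes~\cite{MPR} made the logarithm multiply only the top eigenvalue, and we use their bound for unions of classes in the proof of (B).

With a single input kernel, learning $L$ under a spectral constraint corresponds to a spectral penalty on the weight matrix~\cite{AMPY}. Rademacher bounds for trace and Schatten norm classes appear in~\cite{KST,MP16,Yousefi}. Mohammadigohari~\cite{Moh} recently expressed the complexity of a multi-task trace-norm ball over one fixed RKHS as an expected operator norm. We know of no earlier two-sided bound that holds for each dictionary with a learned output kernel, or for general spectral constraints.

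When all matrices in $\cK$ and $\cL$ have rank one, the Gaussian equivalence in (C) is Chevet's inequality~\cite{Chevet}. That inequality also gives the Gaussian analogue of (B) for a kernel family and the trace ball, whose nonzero extreme points have rank one. The extensions in~\cite{ALLPT,LS} change the law of the entries but keep the rank-one structure. Part (C) removes the restriction on the rank. Its main step is Lemma~\ref{lem:monotone}, which moves a supremum over ordered spectra outside the expectation.

Random signs are not rotation invariant, so (B) needs a different argument. It rests on the Bernoulli theorem of Bednorz and Lata{\l}a~\cite{BL}, which we apply in two bases. We merge the two resulting decompositions with a Lipschitz sparse decoder. The idea of building such decoders by Kirszbraun extension is taken from Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW}.

We have not optimized the constants in Theorem~\ref{thm:main}. For families $\cL$ that are not spectral, we claim an equivalence only for the Gaussian complexity. Our lower bounds concern the complexity of the class, so they do not exclude smaller risk bounds for a particular loss.

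\begin{thebibliography}{99}\small
\bibitem{ALLPT} R.~Adamczak, R.~Lata{\l}a, A.~E. Litvak, A.~Pajor, N.~Tomczak-Jaegermann. Chevet type inequality and norms of submatrices. \emph{Studia Math.} 210, 2012.
\bibitem{AY} H.~Araki, S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{AMPY} A.~Argyriou, C.~A. Micchelli, M.~Pontil, Y.~Ying. A spectral regularization framework for multi-task structure learning. \emph{NIPS}, 2007.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{BL} W.~Bednorz, R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{Chevet} S.~Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la g\'eom\'etrie des espaces de Banach}, 1977--78.
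\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova, P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{CMR} C.~Cortes, M.~Mohri, A.~Rostamizadeh. Generalization bounds for learning kernels. \emph{ICML}, 2010.
\bibitem{OKL} F.~Dinuzzo, C.~S. Ong, P.~Gehler, G.~Pillonetto. Learning output kernels with block coordinate descent. \emph{ICML}, 2011.
\bibitem{Haagerup} U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.} 70, 1981.
\bibitem{KST} S.~M. Kakade, S.~Shalev-Shwartz, A.~Tewari. Regularization techniques for learning with matrices. \emph{JMLR} 13, 2012.
\bibitem{KB} M.~Kloft, G.~Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. \emph{NIPS}, 2011. arXiv:1103.0790.
\bibitem{LO} R.~Lata{\l}a, K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109, 1994.
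\bibitem{LS} R.~Lata{\l}a, M.~Strzelecka. Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices. arXiv:2309.04214.
\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{MP12} A.~Maurer, M.~Pontil. Structured sparsity and generalization. \emph{JMLR} 13, 2012.
\bibitem{MP16} A.~Maurer, M.~Pontil. Bounds for vector-valued function estimation. arXiv:1606.01487.
\bibitem{MPR} A.~Maurer, M.~Pontil, B.~Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. \emph{COLT}, 2014. arXiv:1402.1864.
\bibitem{MP05} C.~A. Micchelli, M.~Pontil. On learning vector-valued functions. \emph{Neural Computation} 17, 2005.
\bibitem{Moh} M.~Mohammadigohari. Trace-norm geometry of composed multitask predictors. arXiv:2609.29520.
\bibitem{SML} V.~Sindhwani, H.~Q. Minh, A.~C. Lozano. Scalable matrix-valued kernel learning for high-dimensional nonlinear multivariate regression and Granger causality. \emph{UAI}, 2013. arXiv:1210.4792.
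\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{Yousefi} N.~Yousefi, Y.~Lei, M.~Kloft, M.~Mollaghasemi, G.~C. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. \emph{JMLR} 19, 2018.
\end{thebibliography}

\section{Supplementary Material}\label{sec:supp}

\subsection{Results quoted from the literature}

For a nonempty bounded set $\cT$ of matrices, let $b(\cT)=\E\sup_{T\in\cT}\ip T\Sigma$ and $w(\cT)=\E\sup_{T\in\cT}\ip TG$. We write $\|A\|_1$ for the sum of the absolute values of the entries of $A$, and $|A|=(A^TA)^{1/2}$. The letter $Y$ always denotes an orthogonal $n\times n$ matrix, and $C$ a universal constant.

\begin{itemize}
\item[(F1)] \emph{Comparison}~\cite{Ver}. We have $b(\cT)\le\sqrt{\pi/2}\,w(\cT)$ and $\E\|G\|_\op\le\sqrt l+\sqrt n$. The Sudakov--Fernique inequality says that, of two centered Gaussian processes, one whose increments all have larger variance has a larger expected supremum. Consequently, if
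\[
\|T(\theta)-T(\theta')\|_F\le\sum_{i=1}^ha_i\|T_i(\theta)-T_i(\theta')\|_F\quad\text{for all }\theta,\theta',
\]
then $w(\{T(\theta)\})\le\sqrt h\sum_ia_i\,w(\{T_i(\theta)\})$. (Compare with $\sqrt h\sum_ia_i\ip{T_i(\theta)}{G_i}$ for independent $G_i$.)

\item[(F2)] \emph{Concentration}~\cite{BLM,MPR}. A $\Lambda$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\operatorname{Var}X\le\Lambda^2$ and $\Prob(X\ge\E X+t)\le e^{-t^2/(2\Lambda^2)}$. If $X=\sup_{T\in\cT}\ip T\Sigma$ with $\|T\|_F\le\Lambda$ on $\cT$, then $\Prob(X>\E X+t)\le e^{-t^2/(8\Lambda^2)}$. Hence $M$ such suprema satisfy $\E\max_iX_i\le\max_i\E X_i+C\Lambda\sqrt{\ln(eM)}$, and a nonnegative one satisfies $\|X\|_{L_r}\le\E X+C\Lambda\sqrt r$ for $r\ge1$.

\item[(F3)] \emph{Khintchine inequalities}. Let $\epsilon_i$ be independent Rademacher and $g_i$ independent standard Gaussian variables. For Euclidean vectors $a_i$, $\E\|\sum_i\epsilon_ia_i\|_2\ge(\frac12\sum_i\|a_i\|_2^2)^{1/2}$~\cite{LO}. For scalars $a_i$ and $r\ge2$, $\E|\sum_i\epsilon_ia_i|^r\le\E|\sum_ig_ia_i|^r$~\cite{Haagerup}.

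\item[(F4)] \emph{The Bernoulli theorem}~\cite[Theorem 1.1]{BL}. For every bounded $\cT$ there are sets $\cT_1,\cT_2$ with $\cT\subset\cT_1+\cT_2$, $\sup_{A\in\cT_1}\|A\|_1\le Cb(\cT)$ and $w(\cT_2)\le Cb(\cT)$.

\item[(F5)] \emph{Kashin's theorem}~\cite[Lecture 4]{Ball}. There is a universal $c\in(0,1]$ such that, for each $n$, some orthogonal $Q$ satisfies $\|x\|_1+\|xQ\|_1\ge c\sqrt n\,\|x\|_2$ for all row vectors $x\in\R^n$.

\item[(F6)] \emph{The Araki--Yamagami inequality}~\cite{AY}. $\||A|-|B|\|_F\le\sqrt2\,\|A-B\|_F$. The rectangular case follows from the square one by padding with zeros.

\item[(F7)] \emph{Weak majorization}~\cite[Chapter IV]{Bhatia}. Let $\psi$ be a norm invariant under permutations and sign changes, and let $a,a'$ be nonnegative vectors. If, for every $t$, the sum of the $t$ largest entries of $a$ is at most that of $a'$, then $\psi(a)\le\psi(a')$.
\end{itemize}

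\subsection{Fixed kernels}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\epsilon$ be the Rademacher vector of length $nl$ and $X_j=\|\vec K_j^{1/2}\epsilon\|_2$. The reproducing property and duality give $\Rad=\frac\lambda l\E\|(X_j)_j\|_q$. The lower bound follows from Jensen's inequality and (F3).

For the upper bound, $\E\|(X_j)_j\|_q\le(\sum_j\E X_j^r)^{1/r}$. If $r\le2$, use $\|X_j\|_{L_r}^2\le\tr\vec K_j$. Let $r>2$, and write $A=\vec K_j$ and $S=g^TAg$. Up to a constant factor, $\|x\|_2^r$ equals $\E|\ip xh|^r$ for a standard Gaussian vector $h$. Applying (F3) conditionally on $h$ gives $\E X_j^r\le\E S^{r/2}$. By Gaussian integration by parts,
\[
\E S^{r/2}=\tr A\ \E S^{r/2-1}+(r-2)\,\E\big[S^{r/2-2}\|Ag\|_2^2\big]\le\big(\tr A+(r-2)\sigma_1(A)\big)\E S^{r/2-1}.
\]
Since $\E S^{r/2-1}\le(\E S^{r/2})^{1-2/r}$, we obtain
\begin{equation}\label{eq:moment}
\|X_j\|_{L_r}^2\le(\E S^{r/2})^{2/r}\le\tr A+(r-2)\sigma_1(A).
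\end{equation}
This proves the upper bound.
\end{proof}

\subsection{Spectral families of output kernels}

We begin with one orbit of the orthogonal group. Note that
\[
\sup_Y\ip{TY}{\Sigma}=\|T^T\Sigma\|_* .
\]

\begin{prop}\label{prop:orbit}
For every nonempty bounded set $\cT$ of $l\times n$ matrices,
\[
\E\sup_{T\in\cT}\|T^T\Sigma\|_*\ \asymp\ \sup_Yb(\cT Y)+\sqrt n\,\sup_{T\in\cT}\|T\|_* .
\]
\end{prop}

The proof uses the following decoder.

\begin{lem}\label{lem:decoder}
There are an orthogonal $Q$ and a $C$-Lipschitz map $\Psi:\R^n\to\R^n$ such that, for all row vectors $a,a'$,
\[
\|\Psi(a-a'Q^T)-a\|_2\le C\,\frac{\|a\|_1+\|a'\|_1}{\sqrt n}.
\]
\end{lem}

\begin{proof}
Take $Q$ and $c$ from (F5), and let $s=\lfloor c^2n/32\rfloor$. Let $x,x'$ each have at most $2s$ nonzero entries, and put $\delta=x-x'Q^T$. Then $xQ=x'+\delta Q$, $\|x'\|_2\le\|x\|_2+\|\delta\|_2$ and $\sqrt{2s}\le c\sqrt n/4$. By (F5) and the Cauchy--Schwarz inequality,
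\[
c\|x\|_2\le\tfrac c4\|x\|_2+\tfrac c4\big(\|x\|_2+\|\delta\|_2\big)+\|\delta\|_2 ,
\]
so $\|x\|_2\le(3/c)\|\delta\|_2$. Apply this to differences of $s$-sparse vectors. It shows that the map $a-a'Q^T\mapsto a$ is well defined and $(3/c)$-Lipschitz when $a$ and $a'$ are $s$-sparse. By Kirszbraun's theorem it extends to a map $\Psi$ on $\R^n$ with the same Lipschitz constant.

For general $a$, let $a_s$ retain its $s$ largest entries in absolute value. Every other entry is at most $\|a\|_1/(s+1)$ in absolute value, so $\|a-a_s\|_2\le\|a\|_1/\sqrt{s+1}$. The same holds for $a'$. Since $\Psi(a_s-a'_sQ^T)=a_s$,
\[
\|\Psi(a-a'Q^T)-a\|_2\le\tfrac3c\big(\|a-a_s\|_2+\|a'-a'_s\|_2\big)+\|a-a_s\|_2 .
\]
The claim follows from $s+1\ge c^2n/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
Let $B=\sup_Yb(\cT Y)$ and $\Lambda=\sup_{T\in\cT}\|T\|_*$.

\emph{Lower bound.} The left side is clearly at least $B$. Take a nonzero $T\in\cT$ with singular value decomposition $U\diag(t)V^T$, where $U$ and $V$ have $h\le n$ orthonormal columns. Put $A=U^T\Sigma$. Then
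\[
\|\diag(t)^{1/2}A\|_F^2=\ip{T^T\Sigma}{VA}\le\|T^T\Sigma\|_*\|A\|_\op .
\]
The left side has mean $n\|T\|_*$. Take square roots, and use (F3) and the Cauchy--Schwarz inequality:
\[
\tfrac12n\|T\|_*\le\E\|T^T\Sigma\|_*\ \E\|A\|_\op .
\]
By (F1), $\E\|A\|_\op\le\sqrt{\pi/2}\,(\sqrt h+\sqrt n)\le\sqrt{2\pi n}$. Hence $\E\|T^T\Sigma\|_*\ge\sqrt n\,\|T\|_*/6$.

\emph{Upper bound.} Take $Q,\Psi$ from Lemma~\ref{lem:decoder}. Apply (F4) to $\cT$ and to $\cT Q$, and recall that $w$ is invariant under rotations. Each $T\in\cT$ can then be written in two ways,
\[
T=A_T+E_T=A'_TQ^T+E'_T,
\]
where $\|A_T\|_1$, $\|A'_T\|_1$, $w(\{E_T\})$ and $w(\{E'_T\})$ are all at most $CB$. Note that $E'_T-E_T=A_T-A'_TQ^T$. Letting $\Psi$ act on each row, define
\[
P_T=A_T-\Psi(A_T-A'_TQ^T),\qquad S_T=E_T+\Psi(E'_T-E_T).
\]
Then $T=P_T+S_T$. By Lemma~\ref{lem:decoder}, the Euclidean norms of the rows of $P_T$ sum to at most $CB/\sqrt n$. Every row of $\Sigma$ has norm $\sqrt n$. Expanding in rank-one terms, one for each row, gives
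\begin{equation}\label{eq:P}
\|P_T^T\Sigma\|_*\le CB,\qquad \|S_T\|_*\le\|T\|_*+\|P_T\|_*\le\Lambda+CB/\sqrt n .
\end{equation}
Since $\Psi$ is $C$-Lipschitz, (F1) gives $w(\{S_T\})\lesssim w(\{E_T\})+w(\{E'_T\})\lesssim B$.

It remains to rotate the matrices $S_T$. For any $S,S'$ and orthogonal $Y,Y'$ we have $\|S'(Y-Y')\|_F=\||S'|(Y-Y')\|_F$. Therefore, by (F6),
\begin{align*}
\|SY-S'Y'\|_F&\le\|S-S'\|_F+\||S'|-|S|\|_F+\||S|Y-|S'|Y'\|_F\\
&\le3\|S-S'\|_F+\||S|Y-|S'|Y'\|_F .
\end{align*}
The matrices $|S_T|Y$ are $n\times n$ and have nuclear norm $\|S_T\|_*$. By (F1), their Gaussian width is at most $2\sqrt n\sup_T\|S_T\|_*$. Using (F1) again, and then \eqref{eq:P},
\[
\E\sup_T\|S_T^T\Sigma\|_*\le\sqrt{\pi/2}\;w(\{S_TY\}_{T,Y})\lesssim w(\{S_T\})+\sqrt n\sup_T\|S_T\|_*\lesssim B+\sqrt n\,\Lambda .
\]
Adding the bound for $P_T$ in \eqref{eq:P} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
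In both cases $N$ is a seminorm with $N(ZY)=N(Z)$. Let $\cD$ be the set of square roots of the diagonal members of $\cL$. Since $\cL$ is spectral, its members are exactly the matrices $L=YD^2Y^T$ with $D\in\cD$, and for these $N(ZL^{1/2})=N(ZYD)$. Put
\[
X_D=\sup_YN(\Sigma YD),\qquad W=\sup_{D\in\cD}\ \sup_Y\ \E N(\Sigma YD).
\]
By \eqref{eq:N}, we must show that $\E\sup_{D\in\cD}X_D\asymp W+\sqrt n\,\Gamma$.

For a diagonal matrix $D$, let $\cT_D$ be the compact convex set with support function $Z\mapsto N(ZD)$. Then
\[
X_D=\sup_{T\in\cT_D}\|T^T\Sigma\|_*,\qquad
b(\cT_DY)=\E N(\Sigma Y^TD),\qquad
\sup_{T\in\cT_D}\|T\|_*=\sup_{\|O\|_\op\le1}N(OD).
\]
The supremum of the last quantity over $D\in\cD$ is $\Gamma$. The lower bound now follows from Proposition~\ref{prop:orbit}, applied to each $D\in\cD$.

For the upper bound, let $\mathcal B$ be the closed convex hull of $\cD\cup(-\cD)$. By convexity, every $D\in\mathcal B$ satisfies $\E N(\Sigma YD)\le W$ for all $Y$, and $N(OD)\le\Gamma$ whenever $\|O\|_\op\le1$. Proposition~\ref{prop:orbit} therefore gives $\E X_D\lesssim W+\sqrt n\,\Gamma$ for every $D\in\mathcal B$.

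The set $\mathcal B$ is the unit ball of a normed space of dimension at most $n$. It thus contains a $\frac12$-net $\mathcal N$, in that norm, with at most $5^n$ points. Since $D\mapsto X_D$ is a seminorm, $\sup_{\mathcal B}X_D\le2\max_{\mathcal N}X_D$. Each $X_D$ is a Rademacher supremum over the matrices $TY$ with $T\in\cT_D$, and $\|TY\|_F\le\|T\|_*\le\Gamma$. By (F2),
\[
\E\sup_{D\in\cD}X_D\le2\max_{D\in\mathcal N}\E X_D+C\,\Gamma\sqrt n\lesssim W+\sqrt n\,\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Every $a\in\R^m$ satisfies $\|a\|_{q_m}\le e\|a\|_q$. Proposition~\ref{prop:fixed}, with $\vec K_j=K_j\otimes L$ and $r=q_m$, therefore gives
\[
\frac{\lambda}{\sqrt2\,l}\sqrt\tau\,\|u\|_q\le\sup_{L\in\cL}\Rad\big(\cH^p_\lambda(L)\big)\le\frac{e\lambda}{l}\Big(\sqrt\tau\,\|u\|_q+\sqrt{q_m\beta}\,\|v\|_q\Big).
\]
Together with (B), this proves the upper bound, and the lower bound for the first and third terms of $\Phi$.

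For the middle term, let $r=\min\{q,n\}$. We first check that
\begin{equation}\label{eq:signs}
\Big\|\sum_{i=1}^n\epsilon_i\Big\|_{L_r}\ge\frac{\sqrt{rn}}4 .
\end{equation}
For $r<2$ this follows from (F3). For $r\ge2$, let $h=\lfloor r/2\rfloor$, so that $r/2\le2h\le r$. Keeping only the terms in which each index occurs twice or not at all,
\[
\E\Big(\sum_i\epsilon_i\Big)^{2h}\ge\binom nh\frac{(2h)!}{2^h}\ge\Big(\frac{2hn}{e^2}\Big)^h ,
\]
which gives \eqref{eq:signs}.

Since $\cL$ is spectral, it contains a matrix $L$ with $\sigma_1(L)\ge\beta/2$ and top eigenvector $y=\mathbf 1/\sqrt n$. Let $a_j$ be a unit top eigenvector of $K_j$. Then
\[
X_j:=\|K_j^{1/2}\Sigma L^{1/2}\|_F\ge\sqrt{\beta/2}\ v_j\,|a_j^T\Sigma y| .
\]
Here $\sqrt n\,a_j^T\Sigma y$ is a sum of $n$ independent symmetric variables, each with absolute mean at least $1/\sqrt2$ by (F3). Condition on their signs and apply Jensen's inequality and \eqref{eq:signs}. This gives $\|X_j\|_{L_r}\ge\sqrt{r\beta}\,v_j/8$.

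Since $r\le q$, Minkowski's inequality gives $\|(\|X_j\|_{L_r})_j\|_q\le\|N(\Sigma L^{1/2})\|_{L_r}$. By \eqref{eq:Gamma}, $N(ZL^{1/2})\le\Gamma\|Z\|_F$ for all $Z$. Hence (F2) and $r\le n$ yield
\[
\tfrac18\sqrt{r\beta}\,\|v\|_q\le\E N(\Sigma L^{1/2})+C\sqrt n\,\Gamma .
\]
By (B), the right side is at most $C(l/\lambda)\Rad(\cH^p_\lambda(\cL))$.
\end{proof}

\subsection{Arbitrary families of kernels}

Write
\[
w(\cK,\cL)=\E\sup_{K\in\cK,\,L\in\cL}\|K^{1/2}GL^{1/2}\|_F=\frac l\lambda\,\Gau\big(\cH_\lambda(\cK,\cL)\big).
\]
We first treat output kernels that share an ordered eigenbasis.

\begin{lem}\label{lem:monotone}
Let $\cK$ and $\cD$ be nonempty finite sets of positive semi-definite matrices. Suppose that each member of $\cD$ is diagonal, with a nonincreasing diagonal. Then
\[
w(\cK,\cD)\lesssim\max_{D\in\cD}w(\cK,D).
\]
\end{lem}

\begin{proof}
Identify each member of $\cD$ with its diagonal $d$, extended by zeros. We may assume that neither family is $\{0\}$, and scale so that $\max_K\sigma_1(K)=1$ and $\max_dd_1=1$. Now raise the first entry of every $d$ to $1$. This does not decrease the left side. It at most doubles the right side, because it adds at most $w(\cK,e_1e_1^T)$, which is no larger than the original right side. So we assume $d_1=1$ for all $d$.

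Let
\[
W=\max_dw(\cK,d),\qquad \bar\tau=\max_d\sum_id_i\ge1,\qquad J=\lceil\log_2\bar\tau\rceil+1 .
\]
Take a $K$ with $\sigma_1(K)=1$, and test on its top eigenvector. Jensen's inequality then gives $W\ge\sqrt{2\bar\tau/\pi}$. Hence
\begin{equation}\label{eq:J}
1\le J\lesssim W .
\end{equation}

We group the dyadic scales of each spectrum by the mass accumulated so far. Let $P_d(t)=\sum_{i\le t}d_i$. Then $1\le P_d(t)\le t$, and $P_d(t)/t$ is nonincreasing in the integer $t\ge1$. Let $r$ range over $0,\dots,R$, where $R=\lceil\log_2n\rceil$, and let $j$ range over $0,\dots,J-1$. Define
\[
j_d(r)=\lceil\log_2P_d(2^r)\rceil,\qquad \rho_j(d)=\min\{r:P_d(2^r)>2^{j-1}\},
\]
with $\min\emptyset=\infty$. Monotonicity of $d$ gives $\sum_{r'\le r}2^{r'}d_{2^{r'}}\le2P_d(2^r)$. Therefore
\begin{equation}\label{eq:groups}
r\ge\rho_{j_d(r)}(d),\qquad \sum_{r:\,j_d(r)=j}2^rd_{2^r}\le2^{j+1}.
\end{equation}
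Moreover, whenever $\rho=\rho_j(d)$ is finite,
\begin{equation}\label{eq:level}
2^j<2P_d(2^\rho)\le2^{\rho+1}.
\end{equation}

Let $G_{j,r}$ be independent standard Gaussian $l\times2^r$ matrices, and set
\[
\xi_{j,r}(K)=2^{j-r}\|K^{1/2}G_{j,r}\|_F^2,\qquad V_j(K,\rho)=\max_{\rho\le r\le R}\xi_{j,r}(K),\qquad V_j(K,\infty)=0,
\]
\[
Z_d=\max_K\Big(\sum_jV_j(K,\rho_j(d))\Big)^{1/2},\qquad Z=\max_dZ_d .
\]
Each $V_j(K,\rho)$ is nonincreasing in $\rho$. By \eqref{eq:level}, all the weights $2^{j-r}$ that occur in $Z_d$ are at most $2$. So $Z_d$ and $Z$ are $\sqrt2$-Lipschitz functions of the Gaussian entries.

\medskip\noindent\emph{Step 1: $w(\cK,\cD)\le2\,\E Z$.}
Let $G_r$ be independent standard Gaussian $l\times2^r$ matrices. Since $d_i\le d_{2^r}$ for $2^r\le i<2^{r+1}$,
\[
w(\cK,\cD)\le\E\sup\sum_r\ip{T_r}{G_r},\qquad T_r=\sqrt{d_{2^r}}\,K^{1/2}U_r,
\]
where the supremum is over $K$, $d$ and matrices $U_r$ with $\sum_r\|U_r\|_F^2\le1$. Compare this process with $\sqrt2\sum_r\ip{T_r}{G_{j_d(r),r}}$. In the variance of an increment of the new process, scale $r$ contributes $2\|T_r-T'_r\|_F^2$ if $j_d(r)=j_{d'}(r)$, and $2\|T_r\|_F^2+2\|T'_r\|_F^2$ otherwise. Both are at least $\|T_r-T'_r\|_F^2$. By the Sudakov--Fernique inequality and \eqref{eq:groups},
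\[
w(\cK,\cD)\le\sqrt2\,\E\max_{K,d}\Big(\sum_j\ \sum_{r:\,j_d(r)=j}2^rd_{2^r}\,2^{-j}\xi_{j,r}(K)\Big)^{1/2}\le2\,\E Z .
\]

\noindent\emph{Step 2: $\E Z\le2\max_d\E Z_d+C\sqrt J$.}
Let $(K^*,d^*)$ attain $Z$, with ties broken by a fixed order, and put $c_j=V_j(K^*,\rho_j(d^*))$. Then $\sum_jc_j=Z^2$, which is positive almost surely. The integers $\theta_j=\lfloor2Jc_j/Z^2\rfloor$ have a sum between $J$ and $2J$. So the vector $\theta$ takes at most $\binom{3J}{J}\le8^J$ values. Let $\mu$ be a median of $Z$. For some value $\theta^0$, the event $\mathcal E=\{Z\ge\mu,\ \theta=\theta^0\}$ has probability at least $8^{-J}/2$.

Say that $d'$ \emph{covers} $d$ if
\[
\sum_{j:\,\rho_j(d')\le\rho_j(d)}\theta^0_j\ \ge\ \frac12\sum_j\theta^0_j .
\]
Of any two spectra, equal or not, at least one covers the other. Draw $d$ and $d'$ independently from the law of $d^*$ given $\mathcal E$. By symmetry, $d'$ covers $d$ with probability at least $1/2$. Hence there is a \emph{deterministic} $d'\in\cD$ that covers $d^*$ with probability at least $1/2$ given $\mathcal E$. When $\mathcal E$ occurs and $d'$ covers $d^*$, the monotonicity of $V_j$ gives
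\[
Z_{d'}^2\ge\sum_{j:\,\rho_j(d')\le\rho_j(d^*)}c_j\ \ge\ \frac{Z^2}{2J}\cdot\frac J2\ \ge\ \frac{\mu^2}4 .
\]
Thus $\Prob(Z_{d'}\ge\mu/2)\ge8^{-J}/4$, and (F2) forces $\mu/2\le\E Z_{d'}+2\sqrt{\ln(4\cdot8^J)}$. Finally, $\E Z\le\mu+\sqrt2$, because mean and median differ by at most one standard deviation.

\medskip\noindent\emph{Step 3: removing the maxima over $r$.}
Fix $d$, write $\rho_j=\rho_j(d)$, and discard those $j$ with $\rho_j=\infty$. In $Z_d$ we replace $V_j(K,\rho_j)$ by $\xi_{j,\rho_j}(K)$, for one $j$ at a time. Condition on the Gaussian matrices of all other levels. Those levels contribute a fixed amount $a_K\ge0$ for each $K$. The variable before the replacement is $\max_{r\ge\rho_j}\zeta_r$, and the variable after it is $\zeta_{\rho_j}$, where
\[
\zeta_r=\max_K\big(a_K+\xi_{j,r}(K)\big)^{1/2}.
\]
By (F2), $\operatorname{Var}\zeta_r\le2^{j-r}$. By \eqref{eq:level}, $\operatorname{Var}\zeta_{\rho_j}\le2$ and $\sum_{r\ge\rho_j}\operatorname{Var}\zeta_r\le4$.

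For $r\ge\rho_j$, the function $\xi_{j,r}(\cdot)$ is an average of $2^{r-\rho_j}$ copies of $\xi_{j,\rho_j}(\cdot)$. Convexity of the maximum gives $\E\zeta_r^2\le\E\zeta_{\rho_j}^2$, and so $\E\zeta_r\le\E\zeta_{\rho_j}+\sqrt2$. Consequently,
\[
\E\max_{r\ge\rho_j}\zeta_r\le\max_{r\ge\rho_j}\E\zeta_r+\Big(\sum_{r\ge\rho_j}\operatorname{Var}\zeta_r\Big)^{1/2}\le\E\zeta_{\rho_j}+4 .
\]
After at most $J$ replacements,
\begin{equation}\label{eq:step3}
\E Z_d\le\Big(\E\max_K\sum_j\xi_{j,\rho_j}(K)\Big)^{1/2}+4J .
\end{equation}

\noindent\emph{Step 4: majorization.}
For independent standard Gaussian vectors $g_i\in\R^l$, let
\[
\psi(a)=\E\max_K\sum_i|a_i|\,g_i^TKg_i .
\]
This is a norm on finitely supported sequences, invariant under permutations and sign changes. The expectation in \eqref{eq:step3} equals $\psi(\tilde d)$, where $\tilde d$ has, for each retained $j$, a block of $2^{\rho_j}$ entries equal to $2^{j-\rho_j}$.

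Fix an integer $t\ge1$. A block with $2^{\rho_j}\le t$ has total mass $2^j<2P_d(t)$, by \eqref{eq:level}. These masses are distinct powers of two, so they sum to at most $4P_d(t)$. In every other block, each entry is less than $2P_d(2^{\rho_j})/2^{\rho_j}\le2P_d(t)/t$. Hence the $t$ largest entries of $\tilde d$ sum to at most $6P_d(t)$. By (F7), and then the variance bound in (F2),
\[
\psi(\tilde d)\le6\psi(d)\le6(W^2+1).
\]

Together, the four steps give $w(\cK,\cD)\lesssim W+J$. The lemma follows from \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(C)]
The inequality $\Rad\lesssim\Gau$ is (F1), and the lower bound in the equivalence holds by inclusion of classes. For the upper bound we may assume that $\cK$ and $\cL$ are finite, by monotone convergence along countable dense subsets.

Fix eigendecompositions $K=X_KK^\downarrow X_K^T$ and $L=Y_LL^\downarrow Y_L^T$, where $X_K,Y_L$ are orthogonal and $K^\downarrow,L^\downarrow$ are diagonal and nonincreasing. Let $\cK^\downarrow$ and $\cL^\downarrow$ be the sets of these diagonal matrices. For $K\in\cK$, $L\in\cL$ and $\|U\|_F\le1$, put
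\[
X=X_K,\qquad Y=Y_L,\qquad M=(K^\downarrow)^{1/2}U(L^\downarrow)^{1/2}.
\]
As $(K,L,U)$ varies, the matrices $XMY^T$, $XM$, $MY^T$ and $M$ form sets of Gaussian width $w(\cK,\cL)$, $w(\cK,\cL^\downarrow)$, $w(\cK^\downarrow,\cL)$ and $w(\cK^\downarrow,\cL^\downarrow)$, respectively. For two such triples, orthogonal invariance of the Frobenius norm gives
\begin{align*}
\|XMY^T-X'M'Y'^T\|_F&\le\|XM-X'M'\|_F+\|M'Y^T-M'Y'^T\|_F\\
&\le\|XM-X'M'\|_F+\|MY^T-M'Y'^T\|_F+\|M-M'\|_F .
\end{align*}
By (F1),
\[
w(\cK,\cL)\le\sqrt3\,\big(w(\cK,\cL^\downarrow)+w(\cK^\downarrow,\cL)+w(\cK^\downarrow,\cL^\downarrow)\big).
\]
Rotation invariance of $G$ gives $w(\cK,L^\downarrow)=w(\cK,L)$ for each single $L$. So Lemma~\ref{lem:monotone} bounds the first term by $C\max_Lw(\cK,L)$. The same lemma, transposed, bounds the second by $C\max_Kw(K,\cL)$. Applied once on each side, it bounds the third by $C\max_{K,L}w(K,L)$, which is no larger than either of these. This proves the Gaussian equivalence.

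Finally, let $\cL$ be spectral. Part (B), applied to each single $k\in\cK$, gives
\[
\frac{\lambda\sqrt n\,\Gamma}{l}\lesssim\sup_{k\in\cK}\Rad\big(\cH_\lambda(k,\cL)\big).
\]
Substituting this into part (B) for $\cK$ gives the Rademacher upper bound. The lower bound again holds by inclusion.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
We have
\[
\tau\le n\beta,\qquad \|v\|_q\le\|u\|_q\le m^{1/q}\sqrt{\kappa l},\qquad \Gamma\le\sqrt\beta\,\|u\|_q .
\]
Part (A) thus gives the upper bound with the factor $n+q_m$ under the root. The inequality $N(\Sigma L^{1/2})\le\Gamma\|\Sigma\|_\op$ and (F1) give it with $n+l$.

For the lower bound, first take $k_j\equiv\kappa$ for all $j$. Then $\Gamma=m^{1/q}\sqrt{\kappa l\beta}$, and (B) gives the term $n$. This suffices if $m=1$.

For $m\ge2$, let $h=\lfloor\min\{q,\log_2m,l\}\rfloor$, so that $h\gtrsim\min\{q_m,l\}$. Split the sample into $h$ blocks, each of size at least $l/(2h)$. There are $2^h$ vectors $a\in\{-1,1\}^l$ that are constant on every block. Form a dictionary of Gram matrices $\kappa aa^T$, using each such $a$ at least $m/2^{h+1}$ times. Choose $L\in\cL$ with $\sigma_1(L)\ge\beta/2$ and top eigenvector $e_1$. Then
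\[
N(\Sigma L^{1/2})\ge\Big(\frac m{2^{h+1}}\Big)^{1/q}\sqrt{\kappa\beta/2}\ \max_a\,a^T\Sigma e_1 .
\]
The maximum is the sum, over the blocks, of the absolute block sums of $\Sigma e_1$. By (F3), its mean is at least $\sqrt{hl}/2$. Since $2^{(h+1)/q}\le4$, this gives the term $\min\{q_m,l\}$.

For $p=1$, both dictionaries have $u_j=v_j=\sqrt{\kappa l}$ and $\Gamma=\sqrt{\kappa l\beta}$. The first has the complexity of a single kernel, of order $\lambda\sqrt{\kappa\beta n/l}$. This justifies the first remark after the corollary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
By rotation invariance and Jensen's inequality,
\[
w(\cK,L)^2\le\E\sup_K\sum_i\sigma_i(L)\,g_i^TKg_i\le\omega(\cK)^2\tr L .
\]
Likewise $w(K,\cL)^2\le\omega(\cL)^2\tr K$. The first claim follows from (C).

For the second claim, take $\cK=\{K_\eta\}$, so that $\sup_\eta\tr K_\eta=\|u\|_q^2\le m^{2/q}\kappa l$. Let $r=\max\{2,q_m\}$, and note that $r\le q$. The Gaussian bound in \eqref{eq:moment}, which is an equality for $r=2$, gives
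\[
\omega(\cK)^2\le\Big(\sum_j\E\|K_j^{1/2}g\|_2^r\Big)^{2/r}\le r\|u\|_r^2\lesssim q_m\|u\|_q^2 .
\]
Finally, every $L\in\cL$ satisfies $\tr L\le\tau$ and $g^TLg\le\tau\|g\|_\infty^2$. Hence $\omega(\cL)^2\lesssim\tau\ln(en)$, and the second claim follows from the first.
\end{proof}

\end{document}
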